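# Logarithmic Regret and Zero Violation in Online Convex Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with stochastic constraints, a learner competes with the best fixed decision that is feasible in expectation, while keeping its own realized constraint totals small. For strongly convex losses, the best known guarantee pairs $O(\log T)$ regret with $O(\sqrt T\log T)$ violation. We determine when the square root can be removed. Suppose that the data are smooth, the losses are chosen obliviously, and the mean constraints satisfy the linear independence constraint qualification. We develop Amortized Correction Gradient Descent, which attains the optimal $O(\log T)$ regret and, with high probability, has no violation. The algorithm repays constraint noise through a correction that is linear in that noise, so an arbitrary loss sequence can charge it only at second order. For nondegenerate noise the qualification is also necessary: whenever it fails, regret plus violation is $\Omega(\sqrt T)$. We further obtain the optimal tradeoff for an unknown horizon, and show that the optimal violation at logarithmic regret is $\Theta(\sqrt{T\log T})$ when no regularity is assumed.

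## 1. Introduction

Online convex optimization with stochastic constraints is a standard model of learning under a budget (Yu, Neely and Wei 2017). In each round a learner chooses a decision and then observes a loss function and a random constraint function. The losses may vary arbitrarily, while the constraints have a fixed but unknown mean. Examples include advertising with uncertain prices, scheduling with random workloads, and classification with a cap on one type of error.

This paper studies strongly convex losses. Without constraints, strong convexity lowers the regret from order $\sqrt T$ to order $\log T$ (Hazan et al. 2007). With stochastic constraints, the violation has not improved in the same way. To our knowledge, the best guarantee is $O(\log T)$ regret with $O(\sqrt T\log T)$ violation (Yu, Lee and Lee 2026, Theorem 3). We ask whether both quantities can be logarithmic.

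There are two obstacles. After $t$ rounds the feasible set is known only to accuracy $t^{-1/2}$, and these errors sum to order $\sqrt T$. Moreover, even the comparator's realized constraint total fluctuates on the scale $\sqrt T$. A safety margin that covers either effect costs order $\sqrt T$ in regret.

In stationary resource allocation, such fluctuations are removed by adjusting decisions to the budget left per remaining round. That analysis relies on a stable shadow price, and an arbitrary loss sequence has none. We show that the adjustment can instead be made unbiased to first order, simultaneously for all loss sequences and all active sets.

### 1.1. Contributions

1. **Logarithmic regret with zero violation.** Assume smooth data, non-adaptive losses and the linear independence constraint qualification (LICQ). Our algorithm has $O(\log T)$ regret, and every realized constraint total is nonpositive with probability at least $1-T^{-2}$. If a safe action is known, this holds almost surely (Theorem 4.1). Strict complementarity is not needed, and the active set may change arbitrarily often.

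2. **A dichotomy.** For smooth constraints with nondegenerate noise, the larger of regret and violation has minimax order $\log T$ if LICQ holds, and order at least $\sqrt T$ otherwise (Theorem 5.1). Our assumptions are stronger than those of earlier work, but dropping smoothness or non-adaptivity also restores the $\sqrt T$ barrier (Proposition 5.2).

3. **Optimal rates in the remaining regimes.** With an unknown horizon, the optimal tradeoff between regret $R$ and violation $V$ is $RV^2\asymp T$ for polynomial rates $R\le T^{1/3}$ (Theorems 4.2 and 5.3). With no regularity assumptions, the optimal violation at logarithmic regret is $\Theta(\sqrt{T\log T})$ in fixed dimension (Proposition 5.4).

### 1.2. Related Literature

**Long-term constraints.** Mannor et al. (2009) and Mahdavi et al. (2012) studied online learning with constraints imposed only in aggregate. For i.i.d. constraints, Yu, Neely and Wei (2017) obtained $O(\sqrt T)$ regret and violation under Slater's condition. The strongly convex result of Yu, Lee and Lee (2026) does not need that condition. Strong convexity has also been used with fixed or adversarial constraints (Yuan and Lamperski 2018, Guo et al. 2022, Sinha and Vaze 2024). There the comparator must satisfy every realized constraint, which is a much weaker benchmark when constraints are noisy.

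**Feedback from the remaining budget.** Jasin (2014) obtained logarithmic loss in pricing with known demand by spreading each demand shock linearly over the remaining periods. We use his repayment schedule. Li and Ye (2022) combine re-solving with learning. Lyu (2026a, 2026b) couples the remaining-resource rate with stochastic gradient steps of size about $1/\min\{t,T-t+1\}$, and our errors have the same two-sided scale. These papers assume stationary or known rewards. The cost of keeping a running total small at all times has been studied in online conformal prediction (Gui et al. 2026, Liang et al. 2026).

**Tools from nonlinear programming.** Our gradient step is a stochastic iteration on the normal map of Robinson (1992), as in Milzarek and Qiu (2023). Our correction uses the matrix from the multiplier function of Glad and Polak (1979). Lipschitz stability under LICQ goes back to Robinson (1980), and we prove the version we need.

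**Organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 proves the upper bounds, Section 5 states the lower bounds, and Section 6 concludes. The appendices contain the remaining proofs.

**Notation.** Norms are Euclidean or operator norms. Vector inequalities, absolute values and positive parts are coordinatewise. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm of the length of a random vector. Throughout, $T\ge2$. Constants $C<\infty$ and $c>0$ may change between lines. They may depend on the dimensions, the domain, the mean constraints and the bounds in Assumption 2.1, but not on $T$ or the loss sequence.

## 2. Problem Formulation

The decision set $X=\{x\in\mathbb R^d:h(x)\le0\}$ is known and compact. The components of $h:\mathbb R^d\to\mathbb R^k$ are convex with locally Lipschitz gradients. In round $t$ the learner plays $x_t\in X$ and incurs $f_t(x_t)$. It then observes the gradient $\nabla f_t(x_t)$ and the constraint function $g_t$, which takes values in $\mathbb R^m$.

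**Assumption 2.1.** The following hold on an open convex set containing $X$.

1. The pairs $(f_t,g_t)$ are independent across rounds, and $\mathbb E g_t=\bar g$ for an unknown function $\bar g$.
2. We have $\|\nabla f_t\|\le G$. The mean loss $\bar f_t=\mathbb E f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
3. The components of $g_t$ are convex. We have $\|g_t\|\le G$ and $\|\nabla g_t\|\le G$, and the Jacobian $\nabla g_t$ is $G$-Lipschitz.

The law of $f_t$ may change arbitrarily with $t$. The model therefore covers every loss sequence fixed in advance by an adversary. It also allows $f_t$ and $g_t$ to come from the same data point.

Let $K=\{x\in X:\bar g(x)\le0\}$, which we assume is nonempty, and let $Q_t=\sum_{s\le t}g_s(x_s)$. Define
$$
\mathrm{Reg}_T=\max_{x\in K}\ \mathbb E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr),\qquad \mathrm{Vio}_T=\mathbb E\|Q_T^+\|.
$$
Part of the literature bounds only the *signed violation* $\max_i\mathbb E Q_{T,i}$, which is at most $\mathrm{Vio}_T$.

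**Assumption 2.2 (LICQ).** At every $x\in K$, the gradients of those components of $(\bar g,h)$ that vanish at $x$ are linearly independent.

**Remark 2.3.** If $m=1$ and $h<0$ on $K$, Assumption 2.2 is exactly Slater's condition. More generally, call $X$ *regular* if $h$ alone satisfies LICQ at every point of $X$, as for balls and boxes. If $X$ is regular and $\bar g,h$ are $C^\infty$, then $(\bar g-b,h)$ satisfies LICQ for almost every budget $b\in\mathbb R^m$. This follows by applying Sard's theorem to each subfamily of $\bar g$ on each stratum of $X$; compare Spingarn and Rockafellar (1979).

## 3. Amortized Correction Gradient Descent

The algorithm, ACGD, keeps a learning state $z_t\in\mathbb R^d$ and a balance $D_t\in\mathbb R^m$. The state determines a provisional decision that is feasible for the empirical constraints. The balance records unforeseen consumption that has not yet been repaid. The played decision is the provisional one, corrected to repay a fraction of the balance.

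### 3.1. The ACGD Recursion

Let $\hat g_1=0$, and let $\hat g_t=\frac1{t-1}\sum_{s<t}g_s$ for $t\ge2$. Let $K_t=\{x\in X:\hat g_t(x)\le0\}$, replaced by $X$ if this set is empty.

For a constraint function $g$ and a point $y$, let $c_g(y)=(g(y),h(y))\in\mathbb R^{m+k}$ and let $J_g(y)$ be its Jacobian. Define
$$
M_g(y)=J_g(y)J_g(y)^\top+\operatorname{diag}(c_g(y))^2,\qquad
B_g(y)\,v=J_g(y)^\top M_g(y)^{\dagger}\binom v0 \quad (v\in\mathbb R^m),
\tag{3.1}
$$
where $\dagger$ denotes the pseudoinverse. Set
$$
\eta=\frac{\mu}{L^2},\qquad \chi=\frac{2L^2}{\mu^2},\qquad \alpha_t=\frac{\chi}{t+\chi}.
$$

**Algorithm 1 (ACGD).** The inputs are repayment windows $n_t\ge1$ and a reserve $\beta\ge0$. Fix $z_1\in X$ and set $D_1=\beta\mathbf 1$. In round $t$:

1. **Provisional decision:** $y_t=\operatorname{Proj}_{K_t}(z_t)$.
2. **Correction:** set $v_t=-D_t/n_t$ and play $x_t=\operatorname{Proj}_X\bigl(y_t+B_{\hat g_t}(y_t)v_t\bigr)$.
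3. **Balance update:** set $\xi_t=g_t(x_t)-\hat g_t(x_t)$ and $D_{t+1}=D_t+v_t+\xi_t$.
4. **Gradient update:** $z_{t+1}=(1-\alpha_t)z_t+\alpha_t\bigl(y_t-\eta\nabla f_t(x_t)\bigr)$.

Each round uses one loss gradient, two projections and one linear system. For affine constraints, $\hat g_t$ takes $O(md)$ memory. In general the past constraint functions must be stored.

### 3.2. The Linear Correction

One could try to repay the balance by projecting onto $\{\hat g_t\le v_t\}$. That projection has kinks where the active set changes. In one dimension it can be $v\mapsto\min\{0,v\}$, which turns a centered input into a bias of order $\mathbb E|v|$. A loss with nonzero slope then charges this bias at first order.

The map $B_g(y)$ is linear in $v$, so it creates no such bias. The diagonal term in (3.1) lets slack constraints absorb the correction. Hence the algorithm never has to identify an active set, and $B_g(y)$ varies in a Lipschitz way when that set changes.

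### 3.3. Repayment Schedules

We use two schedules.

- **Known horizon:** $n_t=T-t+1$ and $0\le\beta\le\sqrt T$.
- **Unknown horizon:** $n_t=t^\theta$ for a fixed $\theta\in[2/3,1]$, and $\beta=0$. Constants may then depend on $\theta$.

The balance receives only the forecast errors $\xi_t$, and planned slack is never credited to it. This keeps $v_t$ small and nearly centered for every loss sequence.

## 4. Main Results and Regret Analysis

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, ACGD with the known-horizon schedule satisfies, for every $u\ge0$,
$$
\mathrm{Reg}_T\le C(\log T+\beta),\qquad
\mathbb P\Bigl(\max_iQ_{T,i}>C\log T-\beta+u\Bigr)\le Ce^{-u/C}.
\tag{4.1}
$$
Moreover:

1. With $\beta=0$, both $\mathrm{Reg}_T$ and $\mathrm{Vio}_T$ are $O(\log T)$.
2. Let $\beta=C_0\log T$ for a large enough constant $C_0$. For all large $T$, the regret is $O(\log T)$ and $Q_T\le0$ with probability at least $1-T^{-2}$.
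3. Suppose that $x_{\rm safe}\in X$ and $\sigma_0>0$ are known, with $g_t(x_{\rm safe})\le-\sigma_0\mathbf 1$ almost surely. Then, for all large $T$, ACGD with a stopping rule has $O(\log T)$ regret and $Q_T\le0$ almost surely.

**Theorem 4.2.** Under the same assumptions, the unknown-horizon schedule satisfies, for all $T$,
$$
\mathrm{Reg}_T\le C(T^{1-\theta}+\log T),\qquad \mathrm{Vio}_T\le CT^{\theta/2},\qquad \max_i\mathbb EQ_{T,i}\le C(T^{1-\theta}+\log T).
$$

**Remark 4.3.** With $\theta=1$, regret and signed violation are both $O(\log T)$ without knowledge of $T$. With $\beta=0$, the only problem parameters used by ACGD are $\mu$ and $L$. The constant $C_0$ depends on the instance. If it is unknown, $\beta=\log T\log\log T$ gives the same feasibility guarantees for large $T$, with regret $O(\log T\log\log T)$.

### 4.1. Overview of the Analysis

Define
$$
\varepsilon_t=t^{-1/2}+n_t^{-1/2},\qquad \mathcal E_T=\sum_{t=1}^T\varepsilon_t^2.
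$$
Then $\mathcal E_T\le C\log T$ for a known horizon, and $\mathcal E_T\le C(T^{1-\theta}+\log T)$ for an unknown one.

We show that ACGD stays within order $\varepsilon_t$ of a deterministic reference trajectory. Each error term is then a centered quantity with a deterministic coefficient, plus a remainder of order $\varepsilon_t^2$. Step 1 applies this to the cost of the correction. Step 2 applies it to the cost of using an estimated feasible set. Step 3 bounds the violation pathwise.

### 4.2. Analytical Setup

For a convex function $g$ obeying the bounds in Assumption 2.1(3), let
$$
\Delta(g)=\sup_{x\in X}\bigl(\|g(x)-\bar g(x)\|+\|\nabla g(x)-\nabla\bar g(x)\|\bigr).
$$
All states $z_t$ lie in the compact convex set $Z=\{z:\operatorname{dist}(z,X)\le\eta G\}$. The next four lemmas are proved in Appendix A.

**Lemma 4.4 (Stability).** There is $\Delta_0>0$ such that the following holds whenever $\Delta(g)\le\Delta_0$. The set $K_g=\{x\in X:g(x)\le0\}$ has a Slater point, and $\|M_g(y)^{-1}\|\le C$ on $K_g$. For $z\in Z$, the projection $y=\operatorname{Proj}_{K_g}(z)$ has a unique multiplier vector $\Lambda\in\mathbb R_+^{m+k}$, and $\|\Lambda\|\le C$. If $(y',\Lambda')$ is the corresponding pair for $\bar g$ and $z'\in Z$, then
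$$
\|y-y'\|+\|\Lambda-\Lambda'\|+\|B_g(y)-B_{\bar g}(y')\|\le C\bigl(\|z-z'\|+\Delta(g)\bigr).
$$

**Lemma 4.5 (Correction).** Let $\Delta(g)\le\Delta_0$, $y\in K_g$, $v\in\mathbb R^m$ and $x=\operatorname{Proj}_X(y+B_g(y)v)$. Then
$$
\|x-y\|\le C\|v\|,\qquad \|x-y-B_g(y)v\|\le C\|v\|^2,\qquad g(x)\le v+C\|v\|^2\mathbf 1.
$$

Write $e_t=\hat g_t-\bar g$ and $\Delta_t=\Delta(\hat g_t)$. Call round $t$ *good* if $\Delta_t\le\Delta_0$, and *bad* otherwise.

**Lemma 4.6 (Balance).** We have $\|\Delta_t\|_{\psi_2}\le Ct^{-1/2}$, so round $t$ is bad with probability at most $2e^{-ct}$. There are deterministic weights $\pi_{s,t}\ge0$ with $\sum_{t>s}\pi_{s,t}\le1$ such that
$$
v_t=-\frac\beta T\mathbf 1-\sum_{s<t}\pi_{s,t}\xi_s.
\tag{4.2}
$$
Moreover, $\|v_t\|_{\psi_2}\le Cn_t^{-1/2}$. For the known-horizon schedule, the sum
$$
A_T=\sum_{t=1}^T\bigl(\|v_t\|^2+\mathbb 1\{t\text{ is bad}\}\bigr)
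$$
satisfies $\mathbb P(A_T>C\log T+u)\le Ce^{-u/C}$ for all $u\ge0$.

The reference trajectory runs the gradient update with the mean data and no correction:
$$
z_1^\circ=z_1,\qquad y_t^\circ=\operatorname{Proj}_K(z_t^\circ),\qquad
z_{t+1}^\circ=(1-\alpha_t)z_t^\circ+\alpha_t\bigl(y_t^\circ-\eta\nabla\bar f_t(y_t^\circ)\bigr).
$$
It is deterministic and stays in $Z$. It need not converge.

**Lemma 4.7 (Tracking).** For $t\le T$,
$$
\bigl(\mathbb E\|z_{t+1}-z_{t+1}^\circ\|^2\bigr)^{1/2}\le \frac Ct\sum_{s\le t}\varepsilon_s.
$$

Set $\delta_t=\Delta_t+\|z_t-z_t^\circ\|$ and $\omega_t=\delta_t+\|v_t\|$. Both schedules satisfy $\sum_{s<t}\varepsilon_s\le Ct\varepsilon_t$. Lemmas 4.6 and 4.7, with Cauchy–Schwarz for the second bound, give
$$
\mathbb E\omega_t^2\le C\varepsilon_t^2\quad(t\le T),\qquad T\,\mathbb E\delta_{T+1}^2\le C\mathcal E_T.
\tag{4.3}
$$

Let $\lambda_t\in\mathbb R^m_+$ consist of the multipliers of the constraints $\hat g_t\le0$ in the projection that defines $y_t$. Set $\lambda_t=0$ in bad rounds. Define $\lambda_t^\circ$ in the same way for $y_t^\circ$, and let $B_t^\circ=B_{\bar g}(y_t^\circ)$. Then
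$$
\|y_t-y_t^\circ\|+\|\lambda_t-\lambda_t^\circ\|\le C\delta_t,\qquad
\|x_t-y_t\|\le C\omega_t,\qquad
\|x_t-y_t-B_t^\circ v_t\|\le C\omega_t^2.
\tag{4.4}
$$
In good rounds these bounds follow from Lemmas 4.4 and 4.5. In bad rounds they follow from boundedness, because $\omega_t\ge\delta_t>\Delta_0$. The first bound also holds at $t=T+1$.

The function $e_t$ is bounded by $\Delta_t$ and is $\Delta_t$-Lipschitz on $X$. For $t\ge2$ it has mean zero at every deterministic point. Replacing $x_t,y_t,\lambda_t$ by $y_t^\circ,y_t^\circ,\lambda_t^\circ$ and using (4.4), we obtain, for $t\ge2$ and every fixed $x\in X$,
$$
\|\mathbb E e_t(x_t)\|\le C\,\mathbb E\omega_t^2,\qquad
|\mathbb E\langle\lambda_t,e_t(y_t)\rangle|+|\mathbb E\langle\lambda_t,e_t(x)\rangle|\le C\,\mathbb E\delta_t^2.
\tag{4.5}
$$
For $t=1$ the left sides are at most $C\le C\varepsilon_1^2$.

Now fix $x\in K$ and write $p_t=\nabla\bar f_t(x_t)$. Strong convexity and the inequality $\|y_t-x\|^2\le2\|x_t-x\|^2+2\|x_t-y_t\|^2$ give
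$$
\bar f_t(x_t)-\bar f_t(x)\le
\underbrace{\langle p_t,x_t-y_t\rangle+\tfrac\mu2\|x_t-y_t\|^2}_{\mathsf{COR}_t}
+\underbrace{\langle p_t,y_t-x\rangle-\tfrac\mu4\|y_t-x\|^2}_{\mathsf{LRN}_t}.
\tag{4.6}
$$
By independence, $\mathbb Ef_t(x_t)=\mathbb E\bar f_t(x_t)$. It therefore suffices to bound the expected sums of these two terms.

### 4.3. Step 1: Bounding the Correction Cost

By (4.4) and the smoothness of $\bar f_t$,
$$
\mathsf{COR}_t\le\langle\nabla\bar f_t(y_t^\circ),B_t^\circ v_t\rangle+C\omega_t^2.
$$
The coefficient of $v_t$ is bounded and deterministic. Hence $\mathbb E\,\mathsf{COR}_t\le C\|\mathbb Ev_t\|+C\varepsilon_t^2$.

Since $g_s$ is independent of the past, $\mathbb E\xi_s=-\mathbb Ee_s(x_s)$. This has norm at most $C\varepsilon_s^2$ by (4.3) and (4.5). Using (4.2) and $\sum_{t>s}\pi_{s,t}\le1$,
$$
\sum_{t=1}^T\|\mathbb Ev_t\|\le\sqrt m\,\beta+\sum_{s<T}\|\mathbb E\xi_s\|\le C(\beta+\mathcal E_T).
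$$
Therefore
$$
\sum_{t=1}^T\mathbb E\,\mathsf{COR}_t\le C(\beta+\mathcal E_T).
\tag{4.7}
$$

### 4.4. Step 2: Bounding the Learning Cost

Let $N_t=\langle z_t-y_t,y_t-x\rangle$, and define the potential
$$
\Phi_t=\tfrac12\|y_t-x\|^2+N_t=\langle z_t,y_t-x\rangle-\tfrac12\|y_t\|^2+\tfrac12\|x\|^2.
$$
The comparator need not belong to $K_t$, so $N_t$ can be negative. In a good round, stationarity, convexity and complementary slackness give
$$
N_t\ge-\langle\lambda_t,\hat g_t(x)\rangle\ge-\langle\lambda_t,e_t(x)\rangle.
$$
The first inequality uses $h(x)\le0$, and the second uses $\bar g(x)\le0$. In a bad round, $\lambda_t=0$ and $N_t\ge-C\delta_t^2$. Thus (4.3) and (4.5) imply
$$
\mathbb EN_t\ge-C\varepsilon_t^2\quad(t\le T),\qquad T\,\mathbb E\Phi_{T+1}\ge-C\mathcal E_T.
\tag{4.8}
$$

**One-step inequality.** Suppose that rounds $t$ and $t+1$ are good. The function
$$
y\mapsto\langle z_t,y-x\rangle-\tfrac12\|y\|^2+\tfrac12\|x\|^2-\langle\lambda_t,\hat g_t(y)\rangle
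$$
is $1$-strongly concave. Its maximum over $X$ is attained at $y_t$ and equals $\Phi_t$. We evaluate it at $y_{t+1}$, and use $\hat g_{t+1}(y_{t+1})\le0$ and $\hat g_{t+1}-\hat g_t=(g_t-\hat g_t)/t$. This gives
$$
\Phi_{t+1}\le\Phi_t-\tfrac12\|y_{t+1}-y_t\|^2+\langle z_{t+1}-z_t,y_{t+1}-x\rangle-\tfrac1t\langle\lambda_t,(g_t-\hat g_t)(y_{t+1})\rangle.
$$
The last two terms are $(C/t)$-Lipschitz in the argument $y_{t+1}$. Replacing this argument by $y_t$ and absorbing the error into the negative square yields
$$
\Phi_{t+1}\le\Phi_t+\langle z_{t+1}-z_t,y_t-x\rangle-\tfrac1t\langle\lambda_t,(g_t-\hat g_t)(y_t)\rangle+\frac C{t^2}.
\tag{4.9}
$$
If either round is bad, (4.9) holds with an extra additive constant, because all its terms are bounded. This event has probability at most $C/t^2$.

**Summation.** Given the past, $z_{t+1}-z_t$ has mean $-\alpha_t(z_t-y_t+\eta p_t)$, and $(g_t-\hat g_t)(y_t)$ has mean $-e_t(y_t)$. Take expectations in (4.9), multiply by $t+\chi$, and apply (4.5):
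$$
(t+\chi)\mathbb E\Phi_{t+1}-(t+\chi-1)\mathbb E\Phi_t
\le\tfrac12\mathbb E\|y_t-x\|^2-(\chi-1)\mathbb EN_t-\chi\eta\,\mathbb E\langle p_t,y_t-x\rangle+C\varepsilon_t^2.
$$
We have $\chi\ge1$ and $\chi\eta=2/\mu$. By (4.8), the right side is at most $-\frac2\mu\mathbb E\,\mathsf{LRN}_t+C\varepsilon_t^2$. Summing over $t$ and using the terminal bound in (4.8) gives
$$
\sum_{t=1}^T\mathbb E\,\mathsf{LRN}_t\le C\mathcal E_T.
$$
Together with (4.6) and (4.7), this shows that $\mathrm{Reg}_T\le C(\beta+\mathcal E_T)$. The regret bounds of both theorems follow.

### 4.5. Step 3: Bounding the Violation

Lemma 4.5 in good rounds, and boundedness in bad rounds, give
$$
g_t(x_t)=\xi_t+\hat g_t(x_t)\le\xi_t+v_t+C\bigl(\|v_t\|^2+\mathbb 1\{t\text{ is bad}\}\bigr)\mathbf 1.
$$
Since $\xi_t+v_t=D_{t+1}-D_t$, we have pathwise
$$
Q_t\le D_{t+1}+(CA_T-\beta)\mathbf 1\qquad(0\le t\le T).
\tag{4.10}
$$

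**Unknown horizon.** Lemma 4.6 gives $\mathbb EA_T\le C\mathcal E_T$ and $\mathbb E\|D_{T+1}\|\le C\sqrt{n_{T+1}}$. Because $\theta\ge2/3$, both are $O(T^{\theta/2})$. The recursion $D_{t+1}=(1-1/n_t)D_t+\xi_t$ also gives $\|\mathbb ED_{T+1}\|\le\sum_{t\le T}\|\mathbb E\xi_t\|\le C\mathcal E_T$. Substituting these bounds into (4.10) proves Theorem 4.2.

**Known horizon.** Since $n_T=1$, the final balance $D_{T+1}=\xi_T$ is bounded. The tail bound on $A_T$ now gives (4.1). Parts 1 and 2 of Theorem 4.1 follow directly.

For part 3, take $\beta=C_0\log T$. Switch permanently to $x_{\rm safe}$ at the first round $t$ in which
$$
\max_iQ_{t-1,i}+G>\sigma_0(T-t).
$$
Up to and including that round, $Q_{t-1}\le\sigma_0n_t\mathbf 1$. Hence $Q_T\le0$ whether or not a switch occurs.

By Lemma 4.6, with probability at least $1-T^{-2}$ the unstopped algorithm has $A_T\le C\log T$ and $\|D_t\|\le C\sqrt{n_t\log T}$ for all $t\le T$. On this event, (4.10) and Young's inequality give
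$$
Q_{t-1}\le\bigl(\sigma_0n_t+C(1+\sigma_0^{-1})\log T-\beta\bigr)\mathbf 1.
$$
For large $C_0$ this rules out a switch. The stopping rule therefore adds at most $C/T$ to the regret. This proves Theorem 4.1. $\square$

## 5. Optimality and Necessity of the Assumptions

The lower bounds in this section apply to randomized algorithms that observe the entire loss functions. All proofs are in Appendix B.

Fix an i.i.d. constraint law satisfying Assumption 2.1(3), and take $\mu\le1\le L$ and $G\ge1+\operatorname{diam}X$. Let $W_T$ be the infimum over algorithms of the worst-case value of $\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}$. The worst case is taken over deterministic loss sequences satisfying Assumption 2.1(2).

**Theorem 5.1.** Suppose that $X$ is regular and that $\operatorname{Cov}(g_t(x))\succeq\sigma^2I$ on $X$ for some $\sigma>0$.

1. If LICQ holds, then $W_T=\Theta(\log T)$.
2. If LICQ fails, then $c\sqrt T\le W_T\le C\sqrt{T\log T}$. The lower bound holds for a single fixed quadratic loss, even if the learner knows this loss and the constraint law.

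Below, $r_1,r_2,\dots$ are independent uniform signs. The *basic instance* has $X=[-1,1]$, $h(x)=x^2-1$ and $g_t(x)=x+r_t$. It satisfies LICQ.

**Proposition 5.2.** In each of the following variants of the basic instance, every algorithm has $\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}=\Omega(\sqrt T)$.

1. The losses are $x^2/2-a_tx$, where an adversary chooses $a_t\in[1,3]$ from the history.
2. The loss is the nonsmooth function $x^2/2+|x|$.
3. The loss is $x^2/2-x$, and the constraint is the nonsmooth function $\max\{x,2x\}+r_t$.

**Theorem 5.3.** Let $1\le R\le V$. In the basic instance with loss $x^2/2-(R/V)x$, suppose that an algorithm has $\mathrm{Reg}_t\le R$ and $\mathrm{Vio}_t\le V$ for all $t\le T$. Then $RV^2\ge cT$ for an absolute constant $c>0$.

Thus Theorem 4.2 is optimal for each $\theta\in[2/3,1)$. In particular, not knowing the horizon raises the minimax order of $\max\{\mathrm{Reg}_T,\mathrm{Vio}_T\}$ from $\log T$ to $T^{1/3}$.

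**Proposition 5.4.** Consider $\mu$-strongly convex, $G$-Lipschitz losses and i.i.d. convex constraints that are $G$-Lipschitz and bounded by $G$. Assume only that $K\ne\emptyset$.

1. Some algorithm has $\mathrm{Reg}_T\le C\log T$ and $\mathrm{Vio}_T\le C\sqrt{T\log T}$, with $C$ independent of the constraint law.
2. Let $0<\gamma<1/2$. There are two one-dimensional instances, both with Slater margin at least $1/2$, such that any algorithm with $\mathrm{Reg}_T\le T^{1/2-\gamma}$ on the first has $\mathbb EQ_T\ge\gamma\sqrt{T\log T/2}-\sqrt T$ on the second.

Part 1 is a routine use of optimism, and its constant depends on the dimension. Part 2 shows that, without further assumptions, the violation bound of Yu, Lee and Lee (2026) can be improved by at most a factor of order $\sqrt{\log T}$, even for signed violation.

## 6. Conclusion

For smooth, strongly convex, non-adaptive losses and smooth constraints with nondegenerate noise, LICQ decides whether stochastic constraints change the order of difficulty of online learning. When it holds, the unconstrained regret rate is compatible with zero violation. When it fails, a square-root cost is unavoidable.

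Our algorithm observes whole constraint functions and projects onto the empirical feasible set. We do not know whether the same rates are possible for nonlinear constraints that are observed only through their values and gradients at the played points. We have also not optimized the dependence on the dimension or on the conditioning of the constraints.

## Appendix A. Technical Lemmas for the Upper Bounds

### A.1. Proof of Lemma 4.4

**Slater point.** Take any point of $K$. By LICQ, some direction strictly decreases all constraints active there. A short step in this direction gives a point $x_{\rm s}\in X$ with $c_{\bar g}(x_{\rm s})\le-2\sigma_1\mathbf 1$ for some $\sigma_1>0$. Taking $\Delta_0\le\sigma_1$ makes $x_{\rm s}$ a Slater point of $K_g$. In particular, multipliers exist.

**Invertibility.** For $y\in K$,
$$
w^\top M_{\bar g}(y)w=\|J_{\bar g}(y)^\top w\|^2+\sum_ic_{\bar g,i}(y)^2w_i^2.
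$$
If this vanishes, then $w$ is supported on the active constraints and $J_{\bar g}(y)^\top w=0$. LICQ then gives $w=0$.

By compactness, $M_{\bar g}\succeq cI$ on $\{y\in X:\bar g(y)\le\Delta_0\mathbf 1\}$ for all small $\Delta_0$, with $c$ independent of $\Delta_0$. This set contains $K_g$. Since $\|M_g-M_{\bar g}\|\le C\Delta(g)$ on $X$, decreasing $\Delta_0$ gives $\|M_g^{-1}\|\le C$ on $K_g$.

**Multipliers.** Stationarity and complementary slackness give $J_g(y)^\top\Lambda=z-y$ and $\operatorname{diag}(c_g(y))\Lambda=0$. Therefore
$$
\Lambda=M_g(y)^{-1}J_g(y)(z-y),
$$
so $\Lambda$ is unique and bounded.

Put $a=\|z-z'\|+\Delta(g)$ and $b=\|y-y'\|$. The pairs $(c_g(y),J_g(y))$ and $(c_{\bar g}(y'),J_{\bar g}(y'))$ differ by at most $C(a+b)$. Both matrix inverses are bounded, so
$$
\|\Lambda-\Lambda'\|+\|B_g(y)-B_{\bar g}(y')\|\le C(a+b).
\tag{A.1}
$$

**Projections.** Let $e=c_g-c_{\bar g}$. Subtract the two stationarity conditions and take the inner product with $y-y'$. Convexity and complementary slackness give
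$$
\langle z-z',y-y'\rangle-b^2\ge-\langle\Lambda,c_g(y')\rangle-\langle\Lambda',c_{\bar g}(y)\rangle.
$$
By feasibility, $c_g(y')\le e(y')$ and $c_{\bar g}(y)\le-e(y)$. Hence
$$
b^2\le ab+\langle\Lambda-\Lambda',e(y')\rangle+\langle\Lambda',e(y')-e(y)\rangle\le Ca(a+b),
$$
where the last step uses (A.1). Thus $b\le Ca$, and (A.1) completes the proof. $\square$

### A.2. Proof of Lemma 4.5

Let $w=M_g(y)^{-1}\binom v0$ and $u=J_g(y)^\top w=B_g(y)v$. Both have norm at most $C\|v\|$. The first claim follows because projection is nonexpansive.

Fix a small constant $\rho>0$. If $\|v\|>\rho$, the other two claims follow from $\|x-y-u\|\le\|u\|$ and $\|g(x)\|\le G$.

Suppose that $\|v\|\le\rho$, and write $c_i=c_{g,i}(y)\le0$. For small $\rho$ we have $|c_iw_i|\le1$. By (3.1),
$$
c_i+(J_g(y)u)_i=\binom v0_{\!i}+c_i(1-c_iw_i)\le\binom v0_{\!i}.
\tag{A.2}
$$
The rows of (A.2) that belong to $h$, together with smoothness, give $h(y+u)\le s\mathbf 1$ with $s=C\|v\|^2$. Mixing $y+u$ with $x_{\rm s}$, with weight $s/(s+\sigma_1)$ on $x_{\rm s}$, produces a point of $X$. Therefore
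$$
\|x-y-u\|=\operatorname{dist}(y+u,X)\le C\|v\|^2.
$$
Finally, the rows of (A.2) that belong to $g$ give
$$
g(x)\le g(y)+\nabla g(y)(x-y)+\tfrac G2\|x-y\|^2\mathbf 1\le v+C\|v\|^2\mathbf 1.\qquad\square
$$

### A.3. Proof of Lemma 4.6

**Estimation error.** For $t\ge2$, each entry of $(e_t,\nabla e_t)$ is an average of $t-1$ independent centered functions. These functions are bounded by $2G$ and are $2G$-Lipschitz. By Hoeffding's inequality, the entry has $\psi_2$ norm at most $Ct^{-1/2}$ at a fixed point. Its increments have $\psi_2$ norm at most $Ct^{-1/2}\|x-x'\|$.

We use Dudley's inequality (Vershynin 2018, Theorem 8.1.6) in the following form. If a continuous process on $X$ has $\psi_2$ increments at most $a\|x-x'\|$, then its oscillation over $X$ has $\psi_2$ norm at most $Ca\sqrt d\operatorname{diam}X$. This gives $\|\Delta_t\|_{\psi_2}\le Ct^{-1/2}$. The case $t=1$ follows from boundedness.

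**Weights.** Let $P_{s,t}=\prod_{s<j<t}(1-1/n_j)$. Unrolling the balance recursion gives (4.2) with
$$
\pi_{s,t}=P_{s,t}/n_t=P_{s,t}-P_{s,t+1}.
$$
These weights sum over $t$ to at most one. We claim that
$$
\sum_{s<t}\pi_{s,t}^2\le\frac C{n_t},\qquad \sum_{s<t}\frac{\pi_{s,t}}{\sqrt s}\le\frac C{\sqrt{n_t}}.
\tag{A.3}
$$
For a known horizon, $\pi_{s,t}=1/(T-s)$ and $T-s\ge n_t$. Then (A.3) follows from $\sum_{j\ge n}j^{-2}\le2/n$ and $\sum_{s<T}(s(T-s))^{-1/2}\le4$.

For an unknown horizon, $\pi_{s,t}\le n_t^{-1}(1-1/n_t)^{t-s-1}$. These upper bounds are at most $1/n_t$ and sum over $s$ to at most one, which gives the first claim. They also increase in $s$. Chebyshev's sum inequality therefore bounds the second sum by $2/\sqrt{t-1}\le Cn_t^{-1/2}$.

Write $\xi_s=\zeta_s-e_s(x_s)$, where $\zeta_s=g_s(x_s)-\bar g(x_s)$ is a martingale difference bounded by $2G$. Apply Azuma's inequality to the $\zeta_s$ terms of (4.2), and the triangle inequality to the other terms. With (A.3) and $\beta\le\sqrt T$, this gives $\|v_t\|_{\psi_2}\le Cn_t^{-1/2}$.

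**Tail of $A_T$.** Let $\Pi$ be the matrix with entries $\Pi_{t,s}=\mathbb 1\{s<t\}/(T-s)$, for $t\le T$ and $s<T$. Let $\zeta^{(i)}=(\zeta_{s,i})_{s<T}$. By (4.2) and Minkowski's inequality,
$$
\sum_{t=1}^T\|v_t\|^2\le\frac{3m\beta^2}T+3\sum_{i=1}^m\|\Pi\zeta^{(i)}\|^2+3\Bigl(\sum_{s<T}\frac{\Delta_s}{\sqrt{T-s}}\Bigr)^2.
$$
The first term is at most $3m$. The sum inside the last term has bounded $\psi_2$ norm, so its square has an exponential tail.

For the middle term, note that $\|\Pi\|_F^2\le1+\log T$. Also $\|\Pi\|\le2$ by Hardy's inequality, because $\Pi^\top$ takes averages over final segments. Azuma's bound gives $\mathbb E\exp\langle b,\zeta^{(i)}\rangle\le\exp(2G^2\|b\|^2)$ for every fixed vector $b$.

Following Hsu et al. (2012), let $\Gamma$ be an independent standard Gaussian vector, and let $a^2=1/(32G^2)$. Then
$$
\mathbb Ee^{a^2\|\Pi\zeta^{(i)}\|^2/2}=\mathbb Ee^{a\langle\Pi^\top\Gamma,\zeta^{(i)}\rangle}\le\mathbb Ee^{\|\Pi^\top\Gamma\|^2/16}=\det\bigl(I-\tfrac18\Pi\Pi^\top\bigr)^{-1/2}\le e^{\|\Pi\|_F^2/8}.
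$$
Markov's inequality gives the required tail for the middle term.

Finally, more than $u$ bad rounds can occur only if some round $t>u$ is bad. This has probability at most $Ce^{-cu}$. A union bound completes the proof. $\square$

### A.4. Proof of Lemma 4.7

Define $F_t(z)=\operatorname{Proj}_K(z)-\eta\nabla\bar f_t(\operatorname{Proj}_K(z))$. By strong convexity and smoothness, its Lipschitz constant is at most
$$
(1-2\eta\mu+\eta^2L^2)^{1/2}\le1-1/\chi.
$$
The gradient update can be written as
$$
z_{t+1}=(1-\alpha_t)z_t+\alpha_tF_t(z_t)+\alpha_tb_t-\alpha_t\eta\bigl(\nabla f_t(x_t)-\nabla\bar f_t(x_t)\bigr),
$$
where $b_t=y_t-\eta\nabla\bar f_t(x_t)-F_t(z_t)$ is determined by the past. Lemmas 4.4 and 4.5 give $\|b_t\|\le C(\Delta_t+\|v_t\|)$ in good rounds, and boundedness gives the same in bad rounds. Hence $\mathbb E\|b_t\|^2\le C\varepsilon_t^2$ by Lemma 4.6.

The gradient noise is bounded and conditionally centered. Let
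$$
U_t=(t+\chi-1)\bigl(\mathbb E\|z_t-z_t^\circ\|^2\bigr)^{1/2}.
$$
Subtracting the reference recursion and using $\alpha_t/\chi=1/(t+\chi)$, we get
$$
U_1=0,\qquad U_{t+1}^2\le(U_t+C\varepsilon_t)^2+C.
$$
Induction gives $U_{t+1}\le C\sum_{s\le t}\varepsilon_s+\sqrt{Ct}$. The lemma follows because $\sum_{s\le t}\varepsilon_s\ge\sqrt t$. $\square$

## Appendix B. Proofs for Section 5

We use Hölder's inequality in the form
$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.
\tag{B.1}
$$
For $S_n=\sum_{t\le n}r_t$, it gives $\mathbb E|S_n|\ge\sqrt{n/3}$.

### B.1. Proof of Theorem 5.1

The upper bounds are Theorem 4.1(1) and Proposition 5.4(1).

**LICQ holds.** The set $K$ contains a ball around a Slater point. For losses $\frac12\|x-a_t\|^2$ with centers $a_t$ in a fixed ball, every deterministic learner has worst-case regret $\Omega(\log T)$ against the best point of that ball (Takimoto and Warmuth 2000, Abernethy et al. 2008). By Jensen's inequality, replacing a randomized learner by its mean decision does not increase its expected loss on any fixed sequence. The bound therefore applies to our learners as well.

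**LICQ fails.** Suppose that it fails at $x^*\in K$, and write $J=J_{\bar g}(x^*)$. There is a nonzero vector $w=(a,b)\in\mathbb R^m\times\mathbb R^k$, supported on the active constraints, with $J^\top w=0$. Since $X$ is regular, $a\ne0$. Scale $w$ so that $\|a\|\le1/2$ and $\|J^\top|w|\|\le1$. Use the loss
$$
f(x)=\tfrac12\bigl\|x-x^*-J^\top|w|\bigr\|^2
$$
in every round.

Both vectors $|w|\pm w$ are nonnegative and supported on the active constraints. For $x\in X$, convexity gives
$$
f(x)-f(x^*)\ge-\langle|w|\pm w,J(x-x^*)\rangle\ge-\langle|w|\pm w,c_{\bar g}(x)\rangle\ge-\langle|a|\pm a,\bar g(x)\rangle.
$$
Let $\Xi=\sum_{t\le T}(g_t(x_t)-\bar g(x_t))$. Sum the last inequality over the rounds and choose the better sign on each sample path:
$$
\sum_{t=1}^T\bigl(f(x_t)-f(x^*)\bigr)+\|Q_T^+\|\ge\langle|a|,\Xi\rangle+|\langle a,\Xi\rangle|.
$$
The first term on the right has mean zero. The martingale $\langle a,\Xi\rangle$ has bounded increments and second moment at least $\sigma^2\|a\|^2T$. Its fourth moment is at most $CT^2$ by Azuma's inequality. Now (B.1) gives $\mathrm{Reg}_T+\mathrm{Vio}_T\ge c\sqrt T$. $\square$

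### B.2. Proof of Proposition 5.2

In each case we compare with $0\in K$.

**Adaptive losses.** Let $\bar x_t$ be the conditional mean of $x_t$ given the past decisions and data. Set $a_t=2-\operatorname{sign}(\bar x_t)$. Since $\sum_tx_t=Q_T-S_T$,
$$
\mathrm{Reg}_T\ge\tfrac12\sum_t\mathbb Ex_t^2+\sum_t\mathbb E|\bar x_t|-2\,\mathbb EQ_T.
$$
Orthogonality of martingale differences gives
$$
\mathbb E\Bigl|\sum_t(x_t-\bar x_t)\Bigr|\le\Bigl(\sum_t\mathbb Ex_t^2\Bigr)^{1/2}\le\tfrac12+\tfrac12\sum_t\mathbb Ex_t^2.
$$
Combining these bounds and using $|Q_T|+2Q_T\le3Q_T^+$,
$$
\mathrm{Reg}_T\ge\mathbb E|Q_T-S_T|-2\,\mathbb EQ_T-\tfrac12\ge\mathbb E|S_T|-3\,\mathrm{Vio}_T-\tfrac12.
$$

**Nonsmooth loss.** Here
$$
\mathrm{Reg}_T\ge\mathbb E\sum_t|x_t|\ge\mathbb E|Q_T-S_T|\ge\mathbb ES_T^+-\mathrm{Vio}_T.
$$

**Nonsmooth constraint.** For every $\lambda\in[1/2,1]$ we have $x\le\lambda\max\{x,2x\}$. The total loss is therefore at least $\lambda(S_T-Q_T)\ge\lambda S_T-Q_T^+$. Take $\lambda=1$ when $S_T>0$, and $\lambda=1/2$ otherwise. This gives $\mathrm{Reg}_T+\mathrm{Vio}_T\ge\mathbb E|S_T|/4$. $\square$

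### B.3. Proof of Theorem 5.3

Let $\lambda=R/V$. Comparing with $0$ gives $\mathrm{Reg}_t\ge\frac12\sum_{s\le t}\mathbb Ex_s^2-\lambda\,\mathbb EQ_t$. Therefore, for every $t\le T$,
$$
\tfrac12\sum_{s\le t}\mathbb Ex_s^2+\lambda\,\mathbb E(-Q_t)^+\le R+\lambda V=2R.
$$
It follows that $\mathbb E|Q_t|\le3V$ for all $t\le T$, and that $\sum_{t\le T}\mathbb Ex_t^2\le4R$.

Split time into blocks of length $n=\lceil300V^2\rceil\le301V^2$. On each complete block $I$,
$$
\mathbb E\Bigl|\sum_{t\in I}x_t\Bigr|\ge\sqrt{n/3}-6V\ge4V.
$$
By Cauchy–Schwarz, $\sum_{t\in I}\mathbb Ex_t^2\ge16V^2/n\ge16/301$. Hence $\lfloor T/n\rfloor\le76R$, and so $T\le77\cdot301\,RV^2$. $\square$

### B.4. Proof of Proposition 5.4

**Upper bound.** Let $\rho_t=2G\sqrt{\log(mT)/t}$. Take a subgradient step of size $1/(\mu t)$ from $x_t$. Obtain $x_{t+1}$ by projecting onto $\{x\in X:\hat g_{t+1}(x)\le\rho_t\mathbf 1\}$, or onto $X$ if that set is empty.

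By Hoeffding's inequality, a fixed $x\in K$ belongs to all these sets with probability at least $1-1/T$. On this event,
$$
f_t(x_t)-f_t(x)\le\frac{\mu(t-1)}2\|x_t-x\|^2-\frac{\mu t}2\|x_{t+1}-x\|^2+\frac{G^2}{2\mu t}.
$$
These inequalities sum to $O(\log T)$. On the same event, for $t\ge2$,
$$
g_t(x_t)\le\bigl(g_t(x_t)-\bar g(x_t)\bigr)+\Bigl(\rho_{t-1}+\sup_X\|e_t\|\Bigr)\mathbf 1.
$$
The martingale terms contribute $O(\sqrt T)$ to $\mathrm{Vio}_T$. The chaining argument of Appendix A.3, applied to function values only, gives $\mathbb E\sup_X\|e_t\|\le Ct^{-1/2}$. The radii sum to $O(\sqrt{T\log T})$. The failure event adds $O(1)$ to both regret and violation.

**Lower bound.** Let $X=[-1,0]$, $f_t(x)=x^2/2-x$ and $g_t(x)=x+r_t$. The signs $r_t$ have mean $0$ in the first instance. In the second they have mean
$$
b=\gamma\sqrt{\frac{\log T}{2T}}\le\frac12.
$$
Write $\mathbb E_0$ and $\mathbb E_b$ for the two expectations, and let $Y=\sum_t|x_t|\le T$. Then
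$$
\mathbb E_0Y\le\mathrm{Reg}_T\le T^{1/2-\gamma},\qquad \mathbb E_bQ_T=bT-\mathbb E_bY.
$$
The likelihood ratio $\ell=\prod_t(1+br_t)$ satisfies $\mathbb E_0\ell^q\le\cosh(qb)^T\le e^{q^2b^2T/2}$. With $q=2/\gamma$, Hölder's inequality gives
$$
\mathbb E_bY\le(\mathbb E_0Y)^{1-1/q}\bigl(\mathbb E_0[Y\ell^q]\bigr)^{1/q}\le T^{1/2-\gamma}\,T^{1/q}\,e^{qb^2T/2}=\sqrt T.
$$
Hence $\mathbb E_bQ_T\ge\gamma\sqrt{T\log T/2}-\sqrt T$. $\square$
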